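# A Short Proof of the Dokow–Falik Theorem on Full Manipulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A society must choose a feasible combination of yes/no positions. It applies an independent and monotone rule, and then moves to a nearest feasible point in a Hamming metric with positive weights, breaking ties consistently. Dokow and Falik proved that no voter can then lie so as to gain on some issue while losing on none. We give a short proof of this theorem in its full generality. One use of the triangle inequality shows that a voter who moves toward the outcome does not change it. The theorem follows by letting a would-be manipulator report the outcome of her own lie.

## 1 Introduction

In the aggregation of binary evaluations [Wil75, DH10], each voter takes a position on $m$ issues, and only the combinations in a given set $X \subseteq \{0,1\}^m$ are allowed. Deciding the issues separately may lead outside $X$. A natural remedy is to replace the result by a closest point of $X$. This can reward lying, but Dokow and Falik [DF12] showed that the reward always has a price. If the separate decisions are monotone and ties are broken consistently, then a liar who gains on one issue loses on another. In their terms, there is no *full manipulation*. In particular, every $X$ admits an anonymous aggregator with this property that follows the majority whenever the majority is feasible. The purpose of this paper is to give a simpler proof of their theorem.

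### 1.1 An example

Three judges vote on $p$, $q$ and $p \wedge q$, so $X = \{000, 010, 100, 111\}$. Their opinions are $010$, $100$ and $111$. The majority result $110$ is infeasible and has three nearest feasible points under equal weights. Say that $111$ is selected. If the first judge reports $000$, the outcome becomes $100$. She gains on the third issue but loses on the second, so her lie is not a full manipulation.

### 1.2 Earlier work

To rule out a gain on even a single issue, an aggregator must be independent and monotone, and for many spaces $X$ this leads to impossibility theorems [DL07, NP10]. Ruling out a gain in the *number* of issues is also demanding. Lederer [Led26] shows that it is incompatible with anonymity and unanimity for rankings of at least five alternatives and an even number of voters.

For rankings, freedom from full manipulation is the notion of strategy-proofness studied by Bossert and Sprumont [BS14]. They establish it for monotonic alterations of the majority relation, for status-quo rules and for Condorcet–Kemeny rules. This is the closest work to [DF12]. For arbitrary $X$ and arbitrary independent monotone rules, the only proof we know of is the one in [DF12].

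The ingredients of our proof have precedents. The requirement that moving toward the outcome should preserve it is the *update monotonicity* of Can and Storcken [CS13], who use it to characterize Kemeny's rule. We verify it by the standard argument that Voronoi cells are star-shaped. Deriving strategy-proofness from monotonicity through a third profile is a classical method [MS77]. The device of reporting the outcome itself appears in [DF12, Claim 5.8], in an argument about committee selection. Our contribution is to show that, put together, these ideas remove the case analysis from the proof of the general theorem.

### 1.3 Structure of the paper and results

Section 2 fixes the model. Section 3 proves the following, where weights are always positive and ties are broken consistently.

- **Nearest neighbour aggregators:** For every $X$, the nearest neighbour correction of an independent monotone rule admits no full manipulation. This is the main theorem, Theorem 4.2 of [DF12].
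- **Social welfare maximizer:** The same proof applies to the minimizer of the total Hamming distance to the voters. This is Theorem 4.3 of [DF12].

Section 4 records two by-products, which the main proof does not use. The first extends both theorems to coalitions. The second identifies the corrections that work with every independent monotone rule, provided no issue is constant on $X$.

## 2 The setting

Fix a non-empty set $X \subseteq \{0,1\}^m$ of *feasible* evaluations and $n \geq 1$ voters. A *profile* is an element $\mathbf{x} = (x^1,\dots,x^n)$ of $X^n$, and $(y,x^{-i})$ is the profile obtained from it when voter $i$ reports $y$ instead of $x^i$. Subscripts refer to issues. An *aggregator* is a function $f : X^n \to X$.

**Definition 2.1: Independence, monotonicity, anonymity.** A function $g : X^n \to \{0,1\}^m$ is *independent* (IIA) if each $g_j$ depends only on the votes on issue $j$. It is *monotone* if, when a voter changes her position on $j$, the value $g_j$ does not change in the opposite direction. It is *anonymous* if it is invariant under permutations of the voters.

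Fix weights $\omega_1,\dots,\omega_m > 0$ and let $d(a,b) = \sum_j \omega_j |a_j - b_j|$. The set of vectors *between* $a$ and $b$ is
$$[a,b] = \{c : c_j \in \{a_j,b_j\} \text{ for every } j\}.$$
If $c \in [a,b]$, then $d(a,c) + d(c,b) = d(a,b)$.

**Definition 2.2: Nearest neighbour function.** A *nearest neighbour function* $h : \{0,1\}^m \to X$ sends every $a$ to a point of $X$ at minimum distance from $a$. It *breaks ties consistently* if

> **(T)** whenever $h(a)$ and $h(b)$ are both nearest to $a$ and both nearest to $b$, we have $h(a) = h(b)$.

Breaking ties by a fixed order on $X$ is one way to satisfy (T), but we assume only (T) itself. In [DF12] the condition is imposed for distinct $a,b \notin X$. The other cases are automatic, since a feasible point is its own unique nearest point.

### 2.1 Strategic voting

Let voter $i$ hold the opinion $x^i$ and report $y \in X$. Write $z = f(\mathbf{x})$ and $w = f(y,x^{-i})$. She loses on no issue if $w_j = x^i_j$ wherever $w_j \neq z_j$, that is, if $w \in [x^i,z]$.

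**Definition 2.3: Full manipulation.** The report $y$ is a *full manipulation* if $w \in [x^i,z]$ and $w \neq z$. An aggregator that admits none is *full manipulation free* (FMF).

**Definition 2.4: Update monotonicity.** An aggregator $f$ is *update monotone* if $f(u,x^{-i}) = f(\mathbf{x})$ for every profile $\mathbf{x}$, every voter $i$ and every feasible $u \in [x^i, f(\mathbf{x})]$.

## 3 Full manipulation

### 3.1 Motivation

A lie may point in any direction, so it is awkward to compare it with the truth directly. We compare each of them with a third report instead, namely the outcome $w$ of the lie. If the lie is a full manipulation, then switching to $w$ is a move toward the current outcome from either starting point. So only such moves need to be understood.

### 3.2 Anonymous FMF aggregators

The aggregators in the next theorem are exactly the class $\mathbb{H}^2$ of [DF12].

**Theorem 3.1:** ([DF12, Theorem 4.2]) *Let $X \subseteq \{0,1\}^m$ be non-empty, let $g : X^n \to \{0,1\}^m$ be IIA and monotone, and let $h$ be a nearest neighbour function satisfying (T). Then $f = h \circ g$ is FMF. If $g$ is anonymous, so is $f$.*

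**Proof:** The statement about anonymity is immediate.

*Step 1: $f$ is update monotone.* Let $z = f(\mathbf{x})$ and let $u \in [x^i,z]$ be feasible. Put $a = g(\mathbf{x})$, $b = g(u,x^{-i})$ and $z' = h(b)$. Every vote that changes comes to agree with $z$, so IIA and monotonicity give $b \in [a,z]$. Since $z$ is nearest to $a$ and $z'$ is nearest to $b$,
$$d(a,z) \;\le\; d(a,z') \;\le\; d(a,b) + d(b,z') \;\le\; d(a,b) + d(b,z) \;=\; d(a,z). \tag{1}$$
Equality holds throughout, so $z'$ is also nearest to $a$ and $z$ is also nearest to $b$. By (T), $z' = z$.

*Step 2: every update monotone aggregator is FMF.* Let $z = f(\mathbf{x})$ and $w = f(y,x^{-i})$, and suppose that $w \in [x^i,z]$. Being an outcome, $w$ is feasible, and trivially $w \in [y,w]$. Update monotonicity, applied once at $\mathbf{x}$ and once at $(y,x^{-i})$, gives
$$z = f(w,x^{-i}) = w. \qquad ∎$$

The proof in [DF12] tracks five vectors issue by issue: the true opinion, the two values of $g$ and the two outcomes. It divides the issues into twelve classes and expands the two optimality conditions in the weights of these classes. It then combines the resulting inequalities to show that a further class is empty, and substitutes back to obtain a tie. The proof above needs neither the partition nor the expansion, and its only step that concerns manipulation involves no distances at all.

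#### 3.2.1 Social welfare maximizer

A *Hamming social welfare maximizer* is an aggregator $f$ for which $f(\mathbf{x})$ minimizes $\sum_k d(x^k,v)$ over $v \in X$. For such a rule, consistent tie-breaking reads as follows:

> **(T′)** whenever $f(\mathbf{x})$ and $f(\mathbf{y})$ are both minimizers for $\mathbf{x}$ and both minimizers for $\mathbf{y}$, we have $f(\mathbf{x}) = f(\mathbf{y})$.

**Theorem 3.2:** ([DF12, Theorem 4.3]) *For every non-empty $X$, a Hamming social welfare maximizer satisfying (T′) is FMF and anonymous.*

**Proof:** View profiles as points of $\{0,1\}^{nm}$ with the weighted Hamming metric $D(\mathbf{x},\mathbf{y}) = \sum_k d(x^k,y^k)$, and identify $v \in X$ with the unanimous profile $(v,\dots,v)$. Then $z = f(\mathbf{x})$ is a nearest unanimous profile to $a = \mathbf{x}$. If $u \in [x^i,z]$ is feasible, then $b = (u,x^{-i})$ lies in $[a,z]$. So (1) holds with $D$ in place of $d$ and $z' = f(b)$, and (T′) gives $z' = z$. Thus $f$ is update monotone, and it is FMF by Step 2.

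Permuting the voters does not change the set of minimizers, so (T′) also gives anonymity. ∎

In [DF12] this theorem has a separate proof, based on a partition of the issues into eight classes. For rankings with equal weights the rule is Kemeny's, whose description by a nearest unanimous profile is well known (see [EFS15]).

## 4 Further consequences

### 4.1 Coalitions

Step 2 works equally well when several voters lie together. No group can change the outcome unless one of its members loses on some issue.

**Proposition 4.1:** *Let $f$ be update monotone, as the aggregators of Theorems 3.1 and 3.2 are. Let the profiles $\mathbf{x}$ and $\mathbf{y}$ agree outside a set $S$ of voters, and put $z = f(\mathbf{x})$ and $w = f(\mathbf{y})$. If $w \in [x^i,z]$ for every $i \in S$, then $w = z$.*

**Proof:** Let the members of $S$ switch to the report $w$, one at a time. Starting from $\mathbf{x}$, the outcome remains $z$. Starting from $\mathbf{y}$, it remains $w$. Both processes end at the same profile. ∎

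### 4.2 Other corrections

The metric served only to establish the following property of $h$:
$$b \in [a,h(a)] \;\Longrightarrow\; h(b) = h(a). \tag{2}$$
This is the counterpart, for general $X$, of the monotonicity that [BS14] require of an alteration of the majority relation. It is exactly what is needed of a correction that must work with every $g$.

**Proposition 4.2:** *Suppose that every issue takes both values on $X$, and let $h : \{0,1\}^m \to X$ be any function. Then $h \circ g$ is FMF for every IIA and monotone $g : X^n \to \{0,1\}^m$ if and only if $h$ satisfies (2).*

**Proof:** If (2) holds, use it in place of (1) and (T) in the proof of Theorem 3.1.

Conversely, suppose that $h(a) = z$, $b \in [a,z]$ and $h(b) \neq z$. Walk from $a$ to $b$, changing the issues on which they differ one at a time. Some step leads from a point $a'$ with $h(a') = z$ to a point $b'$ with $h(b') \neq z$. These points differ on a single issue $j$, and $b'_j = z_j$.

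Let $g(\mathbf{x}) = b'$ if all voters take the position $z_j$ on issue $j$, and let $g(\mathbf{x}) = a'$ otherwise. This function is IIA and monotone. At the profile $(z,\dots,z)$ the outcome is $h(b') \neq z$. A voter who instead reports some $y \in X$ with $y_j \neq z_j$ obtains $h(a') = z$, which is her own opinion. This is a full manipulation. ∎

The "only if" direction uses functions $g$ that are constant on some issues. These are allowed here, as in [DF12], since no unanimity condition is imposed on $g$.

## References

[BS14] W. Bossert and Y. Sprumont. Strategy-proof preference aggregation: Possibilities and characterizations. *Games and Economic Behavior* 85:109–126, 2014.

[CS13] B. Can and T. Storcken. Update monotone preference rules. *Mathematical Social Sciences* 65:136–149, 2013. Earlier version: METEOR Research Memorandum 048, Maastricht University, 2011.

[DF12] E. Dokow and D. Falik. Models of manipulation on aggregation of binary evaluations. arXiv:1201.6388, 2012.

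[DH10] E. Dokow and R. Holzman. Aggregation of binary evaluations. *Journal of Economic Theory* 145:495–511, 2010.

[DL07] F. Dietrich and C. List. Strategy-proof judgment aggregation. *Economics and Philosophy* 23:269–300, 2007.

[EFS15] E. Elkind, P. Faliszewski and A. Slinko. Distance rationalization of voting rules. *Social Choice and Welfare* 45:345–377, 2015.

[Led26] P. Lederer. The impossibility of strategyproof rank aggregation. arXiv:2602.06582, 2026.

[MS77] E. Muller and M. A. Satterthwaite. The equivalence of strong positive association and strategy-proofness. *Journal of Economic Theory* 14:412–418, 1977.

[NP10] K. Nehring and C. Puppe. Abstract Arrowian aggregation. *Journal of Economic Theory* 145:467–494, 2010.

[Wil75] R. Wilson. On the theory of aggregation. *Journal of Economic Theory* 10:89–99, 1975.
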